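# Safe Policy Gradient Steps from One-Sided Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy gradient agent that learns on a real system needs step sizes with guaranteed effects on its performance. Papini, Battistello and Restelli provide such step sizes, along arbitrary update directions, for the class of smoothing policies. Their theorem rests on an imported bound on the Hessian of the expected return, whose known proofs must estimate how the scores of different time steps interact. We show that this estimate is unnecessary. Once rewards are shifted to be non-negative, the interaction is a square with a favorable sign, and it can be deleted one trajectory at a time. The resulting proof is short and self-contained. It uses no value functions, no formula for the gradient or the Hessian of the return, and no orthogonality of scores. It gives the theorem under its original hypotheses, with the original constant or a smaller one.

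## 1 Introduction

In Reinforcement Learning (RL) [13], every policy visited during training is also executed. This matters when Policy Gradient (PG) methods [14] are run on physical systems, where a single bad update can be costly. The safe PG literature [6, 11, 10] addresses the problem by bounding the change in performance from below, and choosing the step size so that the bound meets a given requirement.

Papini, Battistello and Restelli [9] use this strategy to tune the variance of a Gaussian policy. Their main theorem [9, Theorem 4.3] gives a safe step size along *any* direction, for any *smoothing* policy class. Its proof solves a quadratic inequality. All the difficulty lies in the quadratic lower bound on performance, which is quoted from [10] and derived there from a formula for the Hessian of the expected return. The simplest proof of this bound that we know is due to Yuan, Gower and Lazaric [15, Lemma 4.4]. They differentiate the trajectory form of the policy gradient and use the orthogonality of the scores at different times, which also improves the constant. Some recent derivations [4, 1] assume uniformly bounded scores, which excludes Gaussian policies.

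These arguments bound the curvature of the return in absolute value, while safety only needs a bound from below. One-sided reasoning has its own history in policy search, and we borrow from it. Expectation-maximization methods [2, 7] apply $x\ge 1+\log x$ to likelihood ratios, after making rewards non-negative; see Le Roux [8] for an explicit account. Furmston and Barber [5] split the Hessian into an outer-product term and a log-policy term, and drop the former to define an approximate Newton method. Deshmukh et al. [3] exploit the convexity of likelihood ratios in logarithmic coordinates. Our contribution is to apply this sign observation to each trajectory, before any integration, and to show that it replaces the whole Hessian analysis behind the theorem of [9].

Section 2 fixes the setting. Section 3 presents the lower bound on performance, and Section 4 derives the main theorem and its Gaussian instances. Section 5 treats estimated gradients, where one case of a formula in [9] needs a correction. Section 6 compares the argument with earlier ones. Appendix A contains complete proofs.

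## 2 Preliminaries

In this section, we recall the setting and the safety requirement of [9].

### 2.1 Policy Gradient Setting

Consider a Markov decision process with measurable state and action spaces $\mathcal S$ and $\mathcal A$, transition kernel $\mathcal P$, initial distribution $\rho$, discount factor $\gamma\in[0,1)$, and reward $|\mathcal R(s,a)|\le R_{\max}$. A policy $\pi_\theta(a|s)$ is a positive, jointly measurable density with respect to a $\sigma$-finite measure $\mathrm da$. It is twice differentiable in $\theta$, which ranges over a convex set $\Theta\subseteq\mathbb R^m$. For a horizon $H\le\infty$, its performance is:

$$
J(\theta)=\mathbb E\Big[\sum_{0\le h<H}\gamma^h\,\mathcal R(s_h,a_h)\Big],
$$

where $s_0\sim\rho$, $a_h\sim\pi_\theta(\cdot|s_h)$ and $s_{h+1}\sim\mathcal P(\cdot|s_h,a_h)$. Updates are always understood to stay in $\Theta$. The theorem of [9] refers to $\nabla J(\theta)$, and the existence of this gradient is all we use about it. At interior points, existence also follows from our proof (Remark A.1).

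### 2.2 Safe Updates and Smoothing Policies

An update from $\theta_t$ to $\theta_{t+1}$ is *safe* for a requirement $C_t\in\mathbb R$ if:

$$
J(\theta_{t+1})-J(\theta_t)\ge C_t. \tag{1}
$$

**Definition 2.1** ([10]). A policy class is $(\psi,\kappa,\xi)$*-smoothing* if, for all $\theta\in\Theta$ and $s\in\mathcal S$:

$$
\mathbb E\|\nabla\log\pi_\theta(a|s)\|\le\psi,\qquad
\mathbb E\|\nabla\log\pi_\theta(a|s)\|^2\le\kappa,\qquad
\mathbb E\|\nabla^2\log\pi_\theta(a|s)\|\le\xi,
$$

where $a\sim\pi_\theta(\cdot|s)$, and norms are Euclidean for vectors and spectral for matrices.

Three curvature constants will appear:

$$
L_0=\frac{R_{\max}\,(\xi+\min\{\kappa,\xi\})}{(1-\gamma)^2},\qquad
L_1=\frac{R_{\max}\,(\kappa+\xi)}{(1-\gamma)^2},\qquad
L_2=\frac{R_{\max}}{(1-\gamma)^2}\Big(\frac{2\gamma\psi^2}{1-\gamma}+\kappa+\xi\Big).
$$

The theorem of [9] is stated with $L_2$, the constant of [15] is $L_1$, and our argument gives $L_0$. Clearly $L_0\le L_1\le L_2$.

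## 3 One-Sided Curvature

In this section, we bound the effect of an arbitrary update from below.

Fix $\theta$ and $\theta+\Delta$ in $\Theta$. For $u\in[0,1]$, write $\pi_u=\pi_{\theta+u\Delta}$, and let primes denote derivatives in $u$. The probability of a history $\tau=(s_0,a_0,\dots,s_h,a_h)$ depends on $u$ only through the product $p_u(\tau)=\prod_{i=0}^h\pi_u(a_i|s_i)$. Like any positive, twice differentiable function, this product satisfies:

$$
p_u''=p_u\,\big((\log p_u)'\big)^2+p_u\,(\log p_u)''\;\ge\;p_u\,(\log p_u)''. \tag{2}
$$

The deleted square contains every product of scores from different time steps. What remains is additive over time, since $\log p_u$ is a sum. Moreover, (2) survives multiplication by a non-negative reward, and adding $R_{\max}$ to all rewards changes $J$ only by a constant.

Hence, we only need to control the downward curvature contributed by a single action:

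$$
c_u(s,a)=\max\big\{0,\,-(\log\pi_u(a|s))''\big\}.
$$

**Lemma 3.1.** *For a $(\psi,\kappa,\xi)$-smoothing class, let $\nu=\min\{\xi,(\kappa+\xi)/2\}$. For every $s$ and almost every $u$, we have $\mathbb E_{a\sim\pi_u(\cdot|s)}[c_u(s,a)]\le\nu\|\Delta\|^2$.*

If $\xi\le\kappa$, as for the Gaussian policies of [9], this is immediate from Definition 2.1 and holds for every $u$. Otherwise it follows from the classical identity between the two forms of Fisher information, which we prove along with the lemma.

The shifted reward at time $h$ is at most $2R_{\max}$ and depends on $h+1$ actions. Summing over time produces the constant $2R_{\max}\,\nu\sum_{h\ge0}(h+1)\gamma^h=L_0$:

**Theorem 3.2.** *For a $(\psi,\kappa,\xi)$-smoothing class and $\theta,\theta+\Delta\in\Theta$:*

$$
J(\theta+\Delta)-J(\theta)\ge\langle\nabla J(\theta),\Delta\rangle-\frac{L_0}{2}\|\Delta\|^2. \tag{3}
$$

## 4 Safe Exploration

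In this section, we obtain the main theorem of [9] and specialize it to Gaussian policies. The passage from (3) to a step size is the same elementary algebra as in [9].

**Theorem 4.1.** *Consider a $(\psi,\kappa,\xi)$-smoothing class and any positive $L\ge L_0$. Let $\theta_{t+1}=\theta_t+\eta\, x_t$, with $x_t\ne0$ and $\eta\in\mathbb R$, and let $\lambda_t=\langle\nabla J(\theta_t),x_t\rangle/\|x_t\|$. Then:*

$$
J(\theta_{t+1})-J(\theta_t)\ge\eta\lambda_t\|x_t\|-\frac L2\eta^2\|x_t\|^2. \tag{4}
$$

*If $\lambda_t\neq0$ and $C_t\le C_t^*:=\lambda_t^2/(2L)$, the step size*

$$
\overline\eta_t=\frac{|\lambda_t|}{L\|x_t\|}\Big(\operatorname{sign}(\lambda_t)+\sqrt{1-C_t/C_t^*}\Big) \tag{5}
$$

*is safe, and it is the largest one for which (4) guarantees (1).*

The choice $L=L_2$ is Theorem 4.3 of [9]. As in the proof given there, "largest" refers to the steps certified by the quadratic bound. It cannot refer to all steps that happen to be safe, since every step is safe when $C_t\le-2R_{\max}/(1-\gamma)$.

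Now let $\pi_{\upsilon,\omega}(\cdot|s)$ be Gaussian, with mean $\upsilon^T\phi(s)$ and standard deviation $\sigma_\omega=e^\omega$, where $\|\phi(s)\|\le\varphi$. We recover the safe gradient updates for the mean and for the variance:

**Corollary 4.2.** *Let $F\ge2\varphi^2R_{\max}/(1-\gamma)^2$ and $G\ge4R_{\max}/(1-\gamma)^2$ be positive. Theorem 4.1 applies with $L=F/\sigma_\omega^2$ to updates of $\upsilon$ alone, and with $L=G$ to updates of $\omega$ alone. Along the respective non-zero gradients, the step size (5) becomes:*

$$
\overline\alpha_t=\frac{\sigma_\omega^2}{F}\Big(1+\sqrt{1-C_t/C_t^*}\Big),\qquad C_t^*=\frac{\sigma_\omega^2\|\nabla_\upsilon J\|^2}{2F},
$$

$$
\overline\beta_t=\frac1G\Big(1+\sqrt{1-C_t/C_t^*}\Big),\qquad C_t^*=\frac{|\nabla_\omega J|^2}{2G}.
$$

Lemma 2.1 and Theorem 4.2 of [9] are the cases where $F$ and $G$ exceed these thresholds by the factors $1+\frac{2\gamma}{\pi(1-\gamma)}$ and $1+\frac{4\gamma}{\pi e(1-\gamma)}$, respectively.

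## 5 Approximate Framework

In this section, we replace the gradient with an estimate $g_t$ computed from $N$ trajectories. Following [9, Assumption 5.1], suppose that $\|g_t-\nabla J(\theta_t)\|\le r_N:=\epsilon_\delta/\sqrt N$ with probability at least $1-\delta$. The direction $x_t$ may depend on the same data.

**Corollary 5.1.** *Take the policy class, $L$ and $x_t$ as in Theorem 4.1, and let $\widehat\lambda_t=\langle g_t,x_t\rangle/\|x_t\|$. Suppose $|\widehat\lambda_t|>r_N$ and $C_t\le(|\widehat\lambda_t|-r_N)^2/(2L)$. On the event $\|g_t-\nabla J(\theta_t)\|\le r_N$, the following step size is safe:*

$$
\widetilde\eta_t=\frac{b+\sqrt{b^2-2LC_t}}{L\|x_t\|},\qquad
b=\begin{cases}\widehat\lambda_t+r_N&\text{if }\widehat\lambda_t<0<C_t,\\[2pt] \widehat\lambda_t-r_N&\text{otherwise.}\end{cases} \tag{6}
$$

With the Gaussian constants of Section 4, this gives the step sizes (18) and (19) of [9], except when $\widehat\lambda_t$ and $C_t$ are both negative. In that case their formula (19) uses $b=\widehat\lambda_t+r_N$, which is the correction for a negative step, although the resulting step is positive. This can violate (1) even when the estimate is exact. Indeed, if $g_t=\nabla J(\theta_t)$, $r_N>0$ and $C_t\uparrow0$, the change in $J$ is asymptotic to $C_t|\widehat\lambda_t|/(|\widehat\lambda_t|-r_N)$, which is below $C_t$. The exact-gradient theorem is unaffected.

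## 6 Comparison

In this section, we identify the steps of earlier proofs that are no longer needed.

**Value-function proof.** The route of [9, 10] uses the policy gradient theorem, a recursion for the Hessian of the value function, and bounds on the gradients of the state and action values. It then converts a Hessian bound into the quadratic bound. None of these steps appears here.

**Trajectory proof.** The route of [15] derives the trajectory formula for $\nabla J$, differentiates it under the expectation, and bounds the two resulting terms. One of them corresponds to the square in (2). The triangle inequality would bound its expectation by $((h+1)\kappa+h(h+1)\psi^2)\|\Delta\|^2$, which leads to $L_2$. An orthogonality lemma reduces this to $(h+1)\kappa\|\Delta\|^2$, which leads to $L_1$. We do not estimate this term at all. We also integrate an inequality between *values* of $p_u$, so no derivative is exchanged with an integral over trajectories or with the sum over time. In return, we shift the rewards and, only when $\kappa<\xi$, use an identity about a single action. The gain from $L_1$ to $L_0$ is incidental, as the same identity could be added to the argument of [15].

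**Expectation-maximization bound.** The inequality $p_1\ge p_0(1+\log(p_1/p_0))$ of [2, 8] is the finite-step analogue of (2). It does not directly give Theorem 3.2. Expanding the logarithm produces the curvature of $\log\pi_u$ averaged under $\pi_0$, whereas Definition 2.1 controls it only under $\pi_u$. Applying (2) at every point of the segment keeps the two matched.

## 7 Conclusions

We have proved the safe step-size theorem of [9] from first principles, by deleting a non-negative square from the second derivative of each trajectory's likelihood. The guarantees for Gaussian policies and for estimated gradients follow by elementary calculations. The proof uses the smoothing bounds only on the segment between the old and the new parameters, which may help in designing safe updates from local curvature bounds.

## A Proofs

In this appendix, we prove the statements in their order of appearance, with the notation of Section 3. Two routine points about null sets, neither of which arises for Gaussian policies, are checked in Remark A.2.

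**Lemma 3.1.** *For every $s$ and almost every $u$, $\mathbb E_{a\sim\pi_u(\cdot|s)}[c_u(s,a)]\le\min\{\xi,(\kappa+\xi)/2\}\,\|\Delta\|^2$.*

*Proof.* Write $\ell=\log\pi_u(a|s)$. Since $c_u\le|\ell''|$, the bound $\xi\|\Delta\|^2$ holds by Definition 2.1. For the other bound, $2c_u=|\ell''|-\ell''$ and $\pi_u''=\pi_u(\ell'^2+\ell'')$ give:

$$
2\pi_uc_u=\pi_u\big(\ell'^2+|\ell''|\big)-\pi_u''.
$$

The first term on the right dominates $|\pi_u''|$, and its integral over $a$ is at most $(\kappa+\xi)\|\Delta\|^2$. The second term has integral zero for almost every $u$. Indeed, for any smooth $\chi$ with compact support in $(0,1)$, Fubini's theorem and integration by parts give $\iint\chi\,\pi_u''\,\mathrm da\,\mathrm du=\iint\chi''\,\pi_u\,\mathrm da\,\mathrm du=\int\chi''\,\mathrm du=0$. □

**Theorem 3.2.** *$J(\theta+\Delta)-J(\theta)\ge\langle\nabla J(\theta),\Delta\rangle-\frac{L_0}{2}\|\Delta\|^2$.*

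*Proof.* Collect everything that does not depend on the policy into one non-negative, $\sigma$-finite measure on the histories $\tau=(s_0,a_0,\dots,s_h,a_h)$, with $h$ ranging over $0\le h<H$:

$$
\mu(\mathrm d\tau)=\gamma^h\big(R_{\max}+\mathcal R(s_h,a_h)\big)\,\rho(\mathrm ds_0)\,\mathrm da_0\prod_{i=1}^h\mathcal P(\mathrm ds_i|s_{i-1},a_{i-1})\,\mathrm da_i.
$$

Then $\int p_u\,\mathrm d\mu$ equals $J(\theta+u\Delta)$ plus a finite constant.

Let $q_u(\tau)=p_u(\tau)\sum_{i=0}^hc_u(s_i,a_i)\ge0$. Conditioning on each $s_i$ and using Lemma 3.1, for almost every $u$:

$$
\int q_u\,\mathrm d\mu\le2R_{\max}\sum_{h<H}\gamma^h\sum_{i=0}^h\mathbb E_{\pi_u}[c_u(s_i,a_i)]\le\frac{2R_{\max}\,\nu}{(1-\gamma)^2}\|\Delta\|^2=L_0\|\Delta\|^2. \tag{7}
$$

By (2), $p_u''\ge-q_u$. Hence $p'_u-p'_{\varepsilon u}\ge-\int_{\varepsilon u}^uq_v\,\mathrm dv$ for $\varepsilon\in(0,1)$, where $p'_{\varepsilon u}$ is the derivative evaluated at $\varepsilon u$. Integrating over $u\in[0,1]$:

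$$
p_1-p_0-\frac{p_\varepsilon-p_0}{\varepsilon}\ge-\int_0^1\!\!\int_{\varepsilon u}^uq_v\,\mathrm dv\,\mathrm du.
$$

Now integrate against $\mu$, using Tonelli's theorem and (7) on the right:

$$
J(\theta+\Delta)-J(\theta)-\frac{J(\theta+\varepsilon\Delta)-J(\theta)}{\varepsilon}\ge-(1-\varepsilon)\frac{L_0}{2}\|\Delta\|^2. \tag{8}
$$

Letting $\varepsilon\downarrow0$ gives the claim. □

**Theorem 4.1.** *Inequality (4) holds, and (5) is the largest step size for which it guarantees (1).*

*Proof.* Theorem 3.2 with $\Delta=\eta x_t$ and $L\ge L_0$ gives (4). With $z=\eta\|x_t\|$, its right-hand side is $C_t^*-\frac L2(z-\lambda_t/L)^2$. This is at least $C_t$ exactly when:

$$
\Big|z-\frac{\lambda_t}{L}\Big|\le\frac{|\lambda_t|}{L}\sqrt{1-C_t/C_t^*}.
$$

The upper endpoint of this interval is $\overline\eta_t\|x_t\|$. □

**Corollary 4.2.** *For Gaussian policies, one may take $L=F/\sigma_\omega^2$ for the mean and $L=G$ for the variance.*

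*Proof.* The variable $y=(a-\upsilon^T\phi(s))/\sigma_\omega$ is standard normal, and $\log\pi_{\upsilon,\omega}=-\omega-y^2/2$ up to a constant. The scores $y\phi(s)/\sigma_\omega$ and $y^2-1$ have bounded second moments, so the class with fixed $\omega$ and the class with fixed $\upsilon$ both have finite $\psi$ and $\kappa$. Their second derivatives are $-\phi(s)\phi(s)^T/\sigma_\omega^2$ and $-2y^2$, so we can take $\xi=\varphi^2/\sigma_\omega^2$ and $\xi=2$, respectively. The claim follows from $L_0\le2R_{\max}\xi/(1-\gamma)^2$. Along the gradient, $\lambda_t=\|x_t\|$, and (5) reduces to the stated step sizes. □

**Corollary 5.1.** *The step size (6) is safe whenever $\|g_t-\nabla J(\theta_t)\|\le r_N$.*

*Proof.* On this event $|\lambda_t-\widehat\lambda_t|\le r_N$. With $z=\widetilde\eta_t\|x_t\|$, inequality (4) gives:

$$
J(\theta_{t+1})-J(\theta_t)\ge\widehat\lambda_tz-r_N|z|-\frac L2z^2. \tag{9}
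$$

Since $b^2\ge(|\widehat\lambda_t|-r_N)^2\ge2LC_t$, the number $z$ is real and solves $bz-\frac L2z^2=C_t$. If $\widehat\lambda_t<0<C_t$, then $b<0$ and $z<0$. Otherwise $b>0$ or $C_t\le0$, and so $z\ge0$. In both cases $\widehat\lambda_tz-r_N|z|=bz$, and the right-hand side of (9) equals $C_t$. □

**Remark A.1** (Existence of the gradient). Inequality (8) was obtained without differentiating $J$, and it states that $J+\frac{L_0}2\|\cdot\|^2$ is convex. Replacing $\mathcal R$ with $-\mathcal R$ shows that $-J+\frac{L_0}2\|\cdot\|^2$ is convex too. The sum of these two functions is differentiable, so each has a unique subgradient at every interior point of $\Theta$. Therefore $J$ is differentiable there.

**Remark A.2** (Null sets).

(i) Second derivatives need not be continuous. For each $s$, we have $\iint|\pi_u''|\,\mathrm da\,\mathrm du\le(\kappa+\xi)\|\Delta\|^2$, so $u\mapsto\pi_u''(a|s)$ is integrable for almost every $a$. A function that is differentiable everywhere on a compact interval and has an integrable derivative is absolutely continuous [12, Theorem 7.21]. Thus $\pi_u'$ is absolutely continuous in $u$ for almost every $a$, and so is $p_u'$ for $\mu$-almost every $\tau$. This justifies the integrations in $u$ above.

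(ii) When $\kappa<\xi$, the exceptional values of $u$ in Lemma 3.1 may depend on $s$. By Tonelli's theorem, for almost every $u$ the exceptional states are null for the law of every $s_i$ under $\pi_0$. Since the policy densities are positive, they are also null under $\pi_u$, which is what (7) requires.
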